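\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,mdframed}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\rv}{\boldsymbol{\rho}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Width Lower Bounds and Trainable Windows for the Deep Inverse Prior with a Fixed Step Size}
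\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Width Lower Bounds for DIP Networks}
\institute{}
\maketitle

\begin{abstract}
Buskulic, Qu\'eau and Fadili proved that gradient flow on a two-layer Deep Inverse Prior fits $m$ measurements of a signal of size $n$ once the width $k$ is of order $n^2$. They also observed a quadratic transition for gradient descent with unit step size, sigmoid activation and Gaussian measurements. We prove a lower bound for that algorithm: when $m\ll k$ and $m\le n^{1-\delta}$, it cannot succeed in polynomial time unless $k\gtrsim n^2/(m\log^2n)$. Most larger widths fail as well. Among polynomial widths, polynomial time is possible only within constant factors of the isolated values $m(n/m)^{2j}/\log^2n$, $j=1,2,\dots$ For one measurement we prove matching upper bounds, although the step exceeds the stability threshold by a factor of order $n$. Each of these windows then contains widths that train in polynomial time, while width $n^\alpha$, $\alpha>1$, takes $\exp(n^{1-\{\alpha/2\}+o(1)})$ iterations, where $\{\cdot\}$ is the fractional part.
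\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\yv=\A\xb\in\R^m$ be linear measurements of an unknown signal $\xb\in\R^n$. The Deep Image, or Inverse, Prior (DIP) \cite{uvl} estimates $\xb$ by fitting an untrained network to $\yv$. Buskulic, Qu\'eau and Fadili \cite{bqf} analysed the model
\begin{equation}\label{eq:model}
\mathbf{g}(\uv,\W)=\frac1{\sqrt k}\V\phi(\W\uv),\qquad
\loss(\W)=\frac1{2m}\norm{\A\mathbf{g}(\uv,\W)-\yv}^2,
\end{equation}
where the input $\uv\in\R^d$ and the layer $\V\in\R^{n\times k}$ are frozen. They proved that the gradient flow on $\W$ converges exponentially fast when $k\gtrsim\kappa(\A)^2n(n\log d+m)$. Expecting the flow to describe practical algorithms, they tested this bound on
\begin{equation}\label{eq:gd}
\W(t+1)=\W(t)-\gamma\nabla\loss(\W(t)),
\end{equation}
with $\gamma=1$, the sigmoid activation, and standard Gaussian $\A$ and $\xb$. For fixed $m$, the width needed to reach loss $10^{-7}$ appeared to grow like $n^2$.

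This raises two questions. Is a quadratic width necessary for this algorithm? And does the guarantee extend to it, perhaps at some larger polynomial width and above?

\subsection{Contributions}
For training in polynomial time, the first answer is yes, up to a squared logarithm, and the second is no. Success is not monotone in the width. Away from the values
\begin{equation}\label{eq:kj}
k_j=\frac{m\,(n/m)^{2j}}{\log^2n},\qquad j=1,2,\dots,
\end{equation}
the loss does not even return to its initial value in polynomially many steps.

We derive this from an explicit lower bound on the training time, valid for well-conditioned incoherent operators and large step sizes. We prove that the bound is sharp in two cases. For any fixed $m$, it gives the exact exponent of the duration of the loss plateau inside the windows \eqref{eq:kj}. For $m=1$, it is sharp both inside and outside the windows, and the iteration converges to zero loss.

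\subsection{Relation to Prior Work}

\subsubsection{Deep Inverse Prior}
The analysis of \cite{bqf} has been extended to general losses and two trained layers \cite{bfq1}, to gradient descent \cite{bfq2} and to inertial methods \cite{bfq3}. These works give sufficient widths. The theorem of \cite{bfq2} requires $\gamma\le1/L$, with $L$ a local Lipschitz constant of $\nabla\loss$, and the experiments there show that the usable step shrinks as $n$ grows. It does not cover the experiments of \cite{bqf}, where $\gamma L\gtrsim n/m$. We know of no earlier lower bound on the width in that setting.

\subsubsection{Large Step Sizes}
Lewkowycz et al.\ \cite{lew} described the catapult mechanism: above the stability threshold, the residual of a wide network grows geometrically until nonlinear effects lower the curvature. Our argument starts with this mechanism. The analyses in \cite{lew,mcl,zhu} concern steps within a constant factor of the threshold, and mainly quadratic or homogeneous models. Arbitrarily large steps have been treated for the logistic loss \cite{wu,nguyen}, and a single large step in \cite{ba}. Here the loss is quadratic, the excess factor diverges, and the iteration is followed for a superpolynomial time.

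\subsubsection{Saturation}
It is classical that saturated sigmoids slow down training \cite{gb}. Our contribution is to determine by how much, as a function of the width. We track a saturated neuron $z$ through $e^{|z|}$, the leading part of $\int dz/\phi'(z)$. This is the change of variable that turns a reparametrized gradient flow into a mirror flow \cite{aw}.

\section{DIP Lower Bounds}

\subsection{Notations}
We write $\M^i$ and $\M_i$ for the rows and columns of a matrix, $\A^+$ for the pseudo-inverse and $\kappa(\A)$ for the condition number. We set $\sg(x)=1$ if $x>0$ and $\sg(x)=-1$ otherwise. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one.

Let $X,Z$ be independent standard Gaussians, $C_\phi^2=\E\phi(Z)^2$, $C_{\phi'}^2=\E\phi'(Z)^2$ and $Y=|X|\phi'(Z)$. The function
\[
\Phi(s)=\E\big[|X|\sg(Y-s)\big]=\sqrt{2/\pi}\,\Big(2\,\E e^{-s^2/(2\phi'(Z)^2)}-1\Big),\qquad s\ge0,
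\]
is continuous and strictly decreasing. We call $\mu$ its zero. For the sigmoid, $\mu\approx0.236$.

Let $\A=\mathbf{U}\boldsymbol{\Sigma}\Q$ be a singular value decomposition, where $\Q\in\R^{m\times n}$ has orthonormal rows. We put $\loss_t=\loss(\W(t))$ and
\[
\M=\frac\gamma m\boldsymbol{\Sigma}^2,\quad \eta=\norm\M,\quad \ell=\log\eta,\quad
\rv_t=\frac1{\sqrt k}\Q\big(\mathbf{g}(\uv,\W(t))-\A^+\yv\big).
\]
Thus $\eta$ is the effective step size, and $\loss_t=k\norm{\boldsymbol{\Sigma}\rv_t}^2/(2m)$.

\subsection{Main Result}

\paragraph{\textbf{Standing Assumptions}}
The quantities $m,k,d,\gamma,\A,\yv$ may depend on $n$, while $D$ and $K$ are constants.
\begin{mdframed}
\begin{enumerate}[label=\textbf{A-\arabic*.},leftmargin=*]
\item $\uv$ is a unit vector independent of the weights, and $\W(0)$ has iid $\mathcal N(0,1)$ entries.
\item $\V$ is independent of $\W(0)$. Its entries are iid from a fixed centred law of variance one on $[-D,D]$.
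\item $\phi(z)=1/(1+e^{-z})$.
\item $\A$ has rank $m$, $\kappa(\A)\le K$, $\max_j\norm{\Q_j}\to0$ and $\norm{\A^+\yv}^2\le Km$.
\item $\eta\to\infty$, $k/m\to\infty$ and $k\le\eta^K$.
\end{enumerate}
\end{mdframed}
As in \cite{bfq3}, we take independent entries in $\V$, whereas \cite{bqf} asks only for independent columns.

\paragraph{\textbf{The Critical Amplitude}}
In the linearized dynamics, update number $j$ moves the neurons by an amount of order
\[
a_j=C_{\phi'}^{2j}\norm{\M^{j+1}\rv_0},\qquad j\ge0.
\]
The first amplitude that is not negligible decides the training time. Let
\[
J=\min\{j:a_j\ge1/\ell\},\qquad a=a_J,\qquad \beta=\mu a/\ell,
\]
and, given $\eps>0$,
\[
T_\pm=\begin{cases}\eta^{(1\pm\eps)\beta-1}&\text{if }\beta>1,\\[2pt]
\exp\big(\eta^{1-\beta\pm\eps}\big)&\text{if }\beta<1.\end{cases}
\]

\begin{theorem}\label{thm}
Assume A-1 to A-5 and fix $\eps\in(0,1/4)$. There is $c=c(\eps)>0$ such that, whp, either $|\beta-1|<2\eps$ or the following claims hold.
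\begin{enumerate}[label=(\roman*)]
\item $\loss_t>\loss_0$ for $1\le t\le T_-$, and $\norm{\rv_t}\ge c$ for $J+2\le t\le T_-$.
\item If $m$ is fixed, $\kappa(\A)\to1$ and $1<\beta\le1/\eps$, then $\norm{\rv_t}\le\eps$ for some $t\in[J+2,T_+]$.
\item If $m=1$, $k\ge\eta^{1+\eps}$ and the entries of $\V$ have a bounded density, then $\norm{\rv_t}\le T_+/t$ for all $t\ge J+2$.
\end{enumerate}
\end{theorem}

We now specialize to the experiments of \cite{bqf}. Let $T=\inf\{t:\loss_t\le10^{-7}\}$ and $s(\alpha)=1-\{\alpha/2\}\in(0,1]$.

\begin{corollary}\label{cor}
Assume A-1 to A-3. Let $\gamma=1$ and $\yv=\A\xb$, where $\A$ and $\xb$ have iid $\mathcal N(0,1)$ entries, independent of the network. Suppose that $m\le n^{1-\delta}$ and $k\le n^{1/\delta}$ for a fixed $\delta>0$, and that $k/m\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $\min_{j\ge1}|\log(k/k_j)|\to\infty$, then $T>n^P$ whp for every fixed $P$. This applies in particular when $k=o(n^2/(m\log^2n))$.
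\item If $k\asymp m(n/m)^\alpha$ with $\alpha>0$, then $T\ge\exp((n/m)^{s(\alpha)-\eps})$ whp for every $\eps>0$.
\end{enumerate}
Suppose in addition that $m=1$ and that the entries of $\V$ have a bounded density.
\begin{enumerate}[label=(\alph*),start=3]
\item If $k\ge n^{1+\delta}$, then whp $\loss_t\to0$ as $t\to\infty$. If $k\asymp n^\alpha$ with $\alpha>1$, then $\log\log T/\log n\to s(\alpha)$ in probability.
\item For all $j\ge1$ and $q<1$, there are $c_0,P>0$ such that the width $k=\lceil c_0k_j\rceil$ gives $\mathbb P(T\le n^P)\ge q$ for large $n$.
\end{enumerate}
\end{corollary}

We comment on these statements before proving them.
\begin{itemize}[label=$\bullet$]
\item For $m=1$, width $c_0n^2/\log^2n$ trains in polynomial time. Width $n^2$ takes $\exp(n^{1+o(1)})$ steps and width $n^3$ takes $\exp(n^{1/2+o(1)})$ steps. Width $c_0n^4/\log^2n$ trains in polynomial time again.
\item The threshold $\beta=1$ has a simple origin. Update $J$ pushes the neurons to depths $|z|$ whose weighted median is $\mu a$. The next update has size about $\eta$ and throws those of depth less than $\ell$ far to the other side. If $\beta<1$, it throws a majority, and the residual overshoots. If $\beta>1$, the remaining neurons return gradually, and the median one does so at time $e^{\mu a}/\eta$.
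\item The obstruction comes from the step size. It does not contradict the guarantees for the flow \cite{bqf} or for small steps \cite{bfq2}.
\item For $m\ge2$, claim (ii) shows that the plateau ends at the predicted time. We do not prove convergence to zero loss in that case.
\end{itemize}

\section{Proof}
We first reduce \eqref{eq:gd} to a recursion on scalar neurons. We then prove the theorem and the corollary from five lemmas, which are given at the end of the section.

\paragraph{\textbf{Reduction}}
Write $\Av$ for the average over $i\in\{1,\dots,k\}$. Let $\G_i=\Q\V_i$, $z_i(t)=\W^i(t)\uv$ and $\psi=\phi-1/2$. Then \eqref{eq:gd} reads
\begin{equation}\label{eq:dyn}
\begin{gathered}
z_i(t+1)=z_i(t)-\ip{\G_i}{\bv_t}\,\phi'(z_i(t)),\\
\bv_t=\M\rv_t,\qquad \rv_t=\Av[\G_i\psi(z_i(t))]+\boldsymbol\xi,
\end{gathered}
\end{equation}
where $\boldsymbol\xi=\frac12\Av\G_i-\Q\A^+\yv/\sqrt k$. The function $\psi$ is odd, $\phi'$ is even, and $\frac14e^{-|z|}\le\phi'(z)\le e^{-|z|}$. Since $e^{-s}\ge1-s$, we have for either sign
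\begin{equation}\label{eq:slow}
e^{\pm z_i(t+1)}\ge e^{\pm z_i(t)}-|\ip{\G_i}{\bv_t}|.
\end{equation}

Only Lemmas~\ref{lem:init} and~\ref{lem:spacing} are probabilistic. Any subsequence has a further subsequence along which their conclusions hold almost surely. It therefore suffices to prove the theorem, for large $n$, for a deterministic sequence of networks that satisfies Lemma~\ref{lem:init}(a), $1/k\le\norm{\rv_0}\to0$, $|\beta-1|\ge2\eps$ and, for claim (iii), Lemma~\ref{lem:spacing}. We pass to further subsequences when needed. For such a sequence, $\boldsymbol\xi\to0$, and $\norm{\rv_t}\le1$ and $\norm{\bv_t}\le\eta$ for all $t$. Moreover $J\le K+1$, because $a_j\gtrsim\eta^{j+1}/k$.

Lemma~\ref{lem:init}(a) and the Cram\'er--Wold theorem also give the following property.
\begin{quote}
(G) Take finitely many unit vectors $\ev,\fv,\dots$, which may depend on the network, with converging inner products. The empirical law of $(z_i(0),\ip{\G_i}\ev,\ip{\G_i}\fv,\dots)$ converges to the corresponding marginal of a standard Gaussian vector. Since $\Av\ip{\G_i}\ev^2\to1$, these squares are uniformly integrable.
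\end{quote}
We say that a statement holds \emph{for most $i$} if it holds uniformly outside a set of $o(k)$ indices. By (G), such a set contributes $o(1)$ to all the averages below.

Finally, define
\[
(t_*,S_\pm)=\begin{cases}\big(J+1,\ (1\pm\eps/2)\mu a\big)&\text{if }\beta>1,\\[2pt]
\big(J+2,\ \eta^{1-\beta\pm\eps/2}\big)&\text{if }\beta<1,\end{cases}
\]
and orient the neurons along the last update before $t_*$:
\[
\ev=-\frac{\bv_{t_*-1}}{\norm{\bv_{t_*-1}}},\qquad h_i=|\ip{\G_i}\ev|,\qquad x_i(t)=\sg(\ip{\G_i}\ev)\,z_i(t).
\]
We also put $X_i=-\ip{\G_i}{\bv_J}/\norm{\bv_J}$ and $Y_i=|X_i|\phi'(z_i(0))$, and we take
\[
c=\tfrac15\min\big\{\Phi((1-\eps/2)\mu),\,-\Phi((1+\eps/2)\mu)\big\}.
\]

\paragraph{\textbf{Proof of Theorem~\ref{thm}}}
\begin{enumerate}[label=(\roman*),wide]
\item We have $\Av\sum_{t_*\le t\le T_-}|\ip{\G_i}{\bv_t}|\le2\eta T_-=o(e^{S_-})$. By Markov's inequality and \eqref{eq:slow}, for most $i$, $x_i(t_*)>S_-$ implies $x_i(t)\ge S_--1$ throughout $[t_*,T_-]$. Since $S_-\to\infty$, Lemma~\ref{lem:first}(c) gives on this interval
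\[
\ip\ev{\rv_t}=\Av[h_i\psi(x_i(t))]+o(1)\ge\tfrac12\Av[h_i\sg(x_i(t_*)-S_-)]-o(1)\ge c.
\]
With Lemma~\ref{lem:first}(b) and $\norm{\rv_0}\to0$, this shows that $\norm{\rv_t}/\norm{\rv_0}\to\infty$ uniformly in $1\le t\le T_-$. We conclude from $\loss_t/\loss_0\ge K^{-2}\norm{\rv_t}^2/\norm{\rv_0}^2$.

\item Here $\M=\eta(\Id+o(1))$, $a\asymp\ell$ and $X_i=\ip{\G_i}\ev$. By Lemma~\ref{lem:first}(a), $x_i(t_*)=aY_i+o(a)$ for most $i$. Let $t'=t_*+\lfloor\eta^{\beta-1}\rfloor\le T_+$, and suppose that $\norm{\rv_t}>\eps$ for all $t_*<t\le t'$. Put $\sigma_{t_*}=0$, and $\sigma_t=\log(\eta(t-t_*))/a\in[\ell/a,\mu]$ for $t_*<t\le t'$. We show by induction that, for a small constant $\delta\le\eps/4$,
\begin{equation}\label{eq:profile}
\norm{\rv_t-\tfrac12\Phi(\sigma_t)\ev}\le\delta,\qquad t_*\le t\le t'.
\end{equation}
Since $\sigma_{t'}\to\mu$, this contradicts $\norm{\rv_{t'}}>\eps$.

By (G), uniformly in $\sigma\in[0,\mu]$,
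\begin{equation}\label{eq:field}
\Av[\G_i\sg(X_i)\sg(Y_i-\sigma)]=\Phi(\sigma)\ev+o(1).
\end{equation}
Hence $\rv_{t_*}=\frac12\Phi(0)\ev+o(1)$, where $\frac12\Phi(0)>\eps$. Assume \eqref{eq:profile} at all times $s\in[t_*,t)$. At these times $\frac12\Phi(\sigma_s)\ge3\eps/4$ and $\norm{\bv_s/\eta-\frac12\Phi(\sigma_s)\ev}\le2\delta$. The following holds for most $i$, uniformly in $t$.
\begin{itemize}
\item If $Y_i\ge\sigma_t+\delta^2$, then $e^{x_i(t_*)}\ge\eta(t-t_*)e^{\delta^2a/2}$. By \eqref{eq:slow}, $x_i(t)\to+\infty$.
\item If $Y_i\le\ell/a-\delta^2$, the update at time $t_*$ gives $x_i(t_*+1)\le-e^{\delta^2a/2}$. This depth is at least a fixed power of $\eta$, and $t\le t'$ is polynomial in $\eta$. By \eqref{eq:slow}, $x_i(t)\to-\infty$.
\item Let $\ell/a+\delta^2\le Y_i\le\sigma_t-\delta^2$ and $\norm{\G_i}\le\eps^2\mu/(2\delta)$. Then $h_i\ge4Y_i\ge4\mu\eps$, so $2\delta\norm{\G_i}\le\eps h_i/4$. Thus $x_i$ follows the recursion of Lemma~\ref{lem:one} on $[t_*,t)$, with $h=h_i$ and steps in $[\eps\eta/2,\eta]$. Moreover $t-t_*\ge e^{2\delta^2a}$, $x_i(t_*)=O(\ell)$ and $e^{x_i(t_*)}=o(\eta(t-t_*))$. Lemma~\ref{lem:one}(b) gives $x_i(t)\to-\infty$.
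\end{itemize}
In all three cases, $\psi(x_i(t))=\frac12\sg(Y_i-\sigma_t)+o(1)$. The other neurons have $Y_i$ within $\delta^2$ of $\ell/a$ or of $\sigma_t$, or have $\norm{\G_i}>\eps^2\mu/(2\delta)$. By (G) and $\E[1/\phi'(Z)]<\infty$, they contribute at most $C\delta^2+o(1)$ to $\Av\norm{\G_i}$, with $C=C(m,\eps)$. If $\delta<1/(2C)$, then \eqref{eq:field} yields \eqref{eq:profile} at time $t$.

\item Here $\ev=\pm1$. With $b_t=\ev\bv_t$, the variables $x_i$ satisfy the system of Lemma~\ref{lem:descent}, which we start at time $t_*$. Take $\theta=\eps/10$ and $\Lambda=\ell e^{S_+}$. Take $p=1+\eps/2$ if $\beta>1$, and $p=100$ if $\beta<1$.

Lemmas~\ref{lem:first} and~\ref{lem:spacing} give $0<h_i\le\ell$ and (H3). Let $w_i=e^{x_i(t_*)}/h_i$. If $x_i(t_*)>S_-$, then $w_i>e^{S_-}/\ell\ge\eta^{p+\theta}$. If $w_i>\Lambda$, then $x_i(t_*)>S_+$ or $h_i<1/\ell$. So (H1) and (H2) follow from Lemma~\ref{lem:first}(c). Lemma~\ref{lem:descent} now gives, for $t\ge t_*$,
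\[
\norm{\rv_t}\le\frac{9\ell e^{S_+}}{\eta(t-t_*+1)}\le\frac{T_+}t.\tag*{$\Box$}
\]
\end{enumerate}

\paragraph{\textbf{Proof of Corollary~\ref{cor}}}
Whp, all singular values of $\A$ are $(1+o(1))\sqrt n$ \cite[Theorem~4.6.1]{ver} and $\max_j\norm{\A_j}^2=O(m+\log n)$. Also $\norm{\A^+\yv}^2$ has law $\chi^2_m$. For any large $K$, A-4 and A-5 thus hold with probability at least $1-1/K-o(1)$, and we may apply the theorem conditionally on $(\A,\xb)$. We have $\eta\sim n/m$ and $\ell\asymp\log n$. By Lemma~\ref{lem:init}(b), up to factors bounded above and below in probability,
\[
\loss_0\asymp n,\qquad a_j\asymp\eta^{j+1}\sqrt{m/k},\qquad \beta\asymp\sqrt{k_{J+1}/k}.
\]
Hence claim (i) gives $T>T_-$, and claim (iii) gives $T\le n^{O(1)}T_+$.

In (a), $|\log\beta|\to\infty$ in probability, so $T_-$ is superpolynomial. In (b), if $\alpha/2$ is not an integer, then $a\asymp\eta^{s(\alpha)}$ and $\log T_\pm\asymp a$. If $\alpha/2$ is an integer, then $a\asymp1$, $\beta\to0$ and $\log T_\pm=\eta^{1\pm\eps+o(1)}$. This proves (b) and the second part of (c).

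For the first part of (c), note that $|\beta-1|<2\eps$ confines $\sqrt k\norm{\rv_0}$ to one of at most $K+2$ intervals $[(1-2\eps)r,(1+2\eps)r]$, where $r$ does not depend on the weights. By the normal approximation in the proof of Lemma~\ref{lem:init}(b), this has probability $O(\eps)+o(1)$, and $\eps$ is arbitrary. For (d), choose $c_0$ small and then $P'$ large so that $2\le\beta\le P'$ with probability at least $(1+q)/2$. On this event $T_+$ is polynomial. \qed

\medskip
It remains to establish the lemmas.

\begin{lemma}[Initialization]\label{lem:init}
\begin{enumerate}[label=(\alph*)]
\item The following quantities tend to zero in probability: $\norm{\Av\G_i}$, $\norm{\Av\G_i\G_i^\top-\Id}$, and the largest discrepancy over half-spaces between the empirical law of $(z_i(0),\G_i)$ and $\mathcal N(0,\Id_{m+1})$.
\item $\sqrt{k/m}\,\norm{\rv_0}$ and its inverse are bounded in probability.
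\end{enumerate}
\end{lemma}
\begin{proof}
(a) The $\G_i$ are iid, centred and isotropic, with sub-Gaussian norm $O(D)$. The first two quantities therefore have expectation $O(\sqrt{m/k})$ \cite[Theorem~4.7.1]{ver}. Half-spaces have VC dimension $m+2$, so the discrepancy between the empirical and the true law also has expectation $O(\sqrt{m/k})$ \cite[Theorem~8.3.23]{ver}. For a unit vector $\fv$, we have $\ip{\G_1}\fv=\ip{\V_1}{\Q^\top\fv}$, where $\norm{\Q^\top\fv}=1$ and $\norm{\Q^\top\fv}_\infty\le\max_j\norm{\Q_j}\to0$. By Lindeberg's theorem, the marginals of $(z_1(0),\G_1)$ converge to $\mathcal N(0,1)$ along every sequence of directions, hence uniformly.

(b) We have $\sqrt k\rv_0=k^{-1/2}\sum_i\G_i\phi(z_i(0))-\Q\A^+\yv$, so $k\E\norm{\rv_0}^2\le(1+K)m$. By the Berry--Esseen theorem, each coordinate of $\sqrt k\rv_0$ is within Kolmogorov distance $O(k^{-1/2})$ of a Gaussian of variance $C_\phi^2$. It thus lies in $[-2r,2r]$ with probability $O(r)+o(1)$. If $\sqrt k\norm{\rv_0}\le r\sqrt m$, then at least $3m/4$ coordinates do so. By Markov's inequality, this has probability $O(r)+o(1)$. \qed
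\end{proof}

\begin{lemma}[The first steps]\label{lem:first}
\begin{enumerate}[label=(\alph*)]
\item $\norm{\bv_t}\sim a_t$ for $t\le J$, and $\sg(X_i)z_i(J+1)=aY_i+o(a+\ell)$ for most $i$.
\item $\norm{\rv_t}/\norm{\rv_0}\to\infty$ for $1\le t\le J+1$.
\item $\Av[h_i\sg(x_i(t_*)-S_-)]\ge4c$. If $m=1$, also $\Av[h_i\sg(x_i(t_*)-S_+)]\le-4c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We show by induction on $t\le J$ that
\[
\bv_t=(-C_{\phi'}^2\M)^t\bv_0+o(a_t),\qquad \Av|z_i(t)-z_i(0)|\to0.
\]
If this holds for some $t<J$, then $\norm{\bv_t}\le2/\ell$, which gives the second statement at time $t+1$. By the mean value theorem, $\bv_{t+1}=(\Id-\M\mathbf H)\bv_t$, where
\[
\mathbf H=\Av[\phi'(z_i(t))\phi'(\tilde z_i)\G_i\G_i^\top]
\]
and $\tilde z_i$ lies between $z_i(t)$ and $z_i(t+1)$. By (G), $\fv^\top\mathbf H\fv\to C_{\phi'}^2$ for every sequence of unit vectors $\fv$. So $\mathbf H=C_{\phi'}^2\Id+o(1)$. The first statement follows, since the spectrum of $\M$ lies in $[\eta/K^2,\eta]$. To finish, use
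\[
z_i(J+1)=z_i(J)+\norm{\bv_J}X_i\phi'(z_i(J)).
\]

(b) For $t\le J$, (a) gives $\norm{\rv_t}\asymp\eta^t\norm{\rv_0}$. Next,
\[
\norm{\rv_{J+1}-\rv_J}\ge\Av\big[X_i\big(\phi(z_i(J+1))-\phi(z_i(J))\big)\big]\gtrsim\min(1,a).
\]
Indeed, all terms are nonnegative, and a positive fraction of the neurons have $1\le|X_i|\le2$ and $|z_i(J)|\le1$. We also have $a=o(\eta)$, since $a\le\eta\norm{\rv_0}$ if $J=0$ and $a\le\eta/\ell$ otherwise. Thus $\norm{\rv_J}\asymp a/\eta=o(\min(1,a))$. This proves (b), and shows that $\norm{\bv_{J+1}}\gtrsim\eta/\ell$.

(c) Put $\mu_\pm=(1\pm\eps/2)\mu$. If $\beta>1$, then by (a) and (G) the two averages converge to $\Phi(\mu_-)\ge5c$ and $\Phi(\mu_+)\le-5c$.

Let $\beta\le1-2\eps$. For most $i$, we have $h_i=\eta^{o(1)}$ and $|z_i(J+1)|=(\beta Y_i/\mu+o(1))\ell$. Since $\norm{\bv_{J+1}}=\eta^{1+o(1)}$, it follows that
\[
x_i(J+2)=\eta^{1-\beta Y_i/\mu+o(1)}+O(\ell^2).
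\]
So for most $i$, $Y_i<\mu_+$ implies $x_i(t_*)>S_-$, and $Y_i>\mu_-$ implies $x_i(t_*)<S_+$.

Along a subsequence, the empirical law of $(z_i(0),X_i,\ip{\G_i}\ev)$ converges to that of $(Z,X,X')$, where $X'$ is standard Gaussian and $(X,X')$ is independent of $Z$. Given $Z$, the event $\{Y>\mu_+\}$ is a superlevel set of $|X|$. As $|X'|$ and $|X|$ have the same law, $\E[|X'|\mathbf 1_{Y>\mu_+}]\le\E[|X|\mathbf 1_{Y>\mu_+}]$. The first average is therefore at least $-\Phi(\mu_+)-o(1)$. If $m=1$, then $h_i=|X_i|$, and the second average is at most $-\Phi(\mu_-)+o(1)$. \qed
\end{proof}

\begin{lemma}[Return of one neuron]\label{lem:one}
Let $h>0$ and $x(s+1)=x(s)-hb_s\phi'(x(s))$, with $0\le b_s\le B$ for $\tau\le s<t$. Put $w=e^x/h$ and $\lambda=\sum_{\tau\le s<t}b_s$.
\begin{enumerate}[label=(\alph*)]
\item $w(\tau)-\lambda\le w(t)\le w(\tau)$.
\item If $\Gamma=\lambda-8w(\tau)-B(1+\max(x(\tau),0))$ is positive, then $x(t)\le0$ and $e^{-x(t)}/h\ge\Gamma/4$.
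\end{enumerate}
\end{lemma}
\begin{proof}
Claim (a) follows as in \eqref{eq:slow}. For (b), a step with $x(s)>0$ lowers $x$ by at least $b_s/(4w(s))$. If $b_s\le4w(s)$, it lowers $w$ by at least $b_s/8$, so such steps contribute at most $8w(\tau)$ to $\lambda$. Otherwise it lowers $x$ by at least $1$, which happens at most $1+\max(x(\tau),0)$ times. The steps with $x(s)\le0$ thus contribute at least $\Gamma$ to $\lambda$. Each of them raises $e^{-x}/h$ by at least $b_s/4$. \qed
\end{proof}

The next lemma is the core of the upper bound. If the neurons return at well separated times, few of them are active at once, and the large step becomes stable.

\begin{lemma}[Monotone descent]\label{lem:descent}
Let $0<h_i\le\ell$ and $\xi=o(1)$. Suppose that, for all $t\ge0$,
\[
x_i(t+1)=x_i(t)-h_ib_t\phi'(x_i(t)),\qquad b_t=\eta\big(\Av[h_i\psi(x_i(t))]+\xi\big)\le\eta.
\]
Put $w_i(t)=e^{x_i(t)}/h_i$ and $w_i=w_i(0)$. Assume that, for constants $c,\theta\in(0,1)$ and $p>1$, and for some $\Lambda$,
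\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item $\Av[h_i\sg(w_i-\eta^{p+\theta})]\ge3c$;
\item $\Av[h_i\sg(w_i-\Lambda)]\le-3c$;
\item $\#\{i:\omega\le w_i\le\omega+R\omega^\theta\}\le Rk\eta^{-1-\theta}$ for all $\omega\ge\eta^p$ and $1\le R\le2\eta$.
\end{enumerate}
Then, for $\eta$ large, $0<b_t\le9\Lambda/(t+1)$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $\lambda_t=\sum_{s<t}b_s$. If $b_t\ge0$, every $x_i$ decreases, so $b_{t+1}\le b_t$.

\emph{Step 1: the plateau.} Suppose that $b_0,\dots,b_{t-1}\ge0$ and $\lambda_t\le17\eta^p$. By Lemma~\ref{lem:one}(a), the neurons with $w_i>\eta^{p+\theta}$ have $w_i(t)\ge\eta$. They satisfy $h_i\psi(x_i(t))\ge h_i/2-1/\eta$, so (H1) gives $b_t\ge c\eta$. Let $t_1$ be the first time with $\lambda_{t_1}\ge16\eta^p$. By induction, $c\eta\le b_t\le\eta$ for all $t\le t_1$.

In Steps 2 to 4 we prove by induction that
\begin{equation}\label{eq:stable}
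b_{t+1}\ge(1-\ell^{-3})b_t\qquad\text{for all }t\ge t_1.
\end{equation}
Fix $t\ge t_1$ and assume \eqref{eq:stable} on $[t_1,t)$. Then $b_0\ge\dots\ge b_t>0$. Summing \eqref{eq:stable}, and using $cb_s\le b_{t_1}$ for $s<t_1$, we get
\begin{equation}\label{eq:back}
cb_s\le b_t+\ell^{-3}(\lambda_t-\lambda_s),\qquad s\le t.
\end{equation}

\emph{Step 2: the recent past of the active neurons.} Let $R_0=\max(1,b_t)$ and $R_i=e^{|x_i(t)|}/h_i$. Fix $R\in[R_0,2\eta]$ and put $I=\{i:R_i\le R\}$. Let $\tau$ be the last time with $\lambda_t-\lambda_\tau\ge\ell^2R$. Then $\lambda_t-\lambda_\tau<\ell^2R+b_\tau$, and \eqref{eq:back} gives
\[
b_\tau\le2R/c,\qquad \lambda_t-\lambda_\tau\le2\ell^2R.
\]
Every $i\in I$ has $1/h_i\le R$, and satisfies
\begin{equation}\label{eq:where}
\ell R<w_i(\tau)\le3\ell^2R,\qquad x_i(\tau)>0,\qquad w_i\ge\eta^p.
\end{equation}
The upper bound on $w_i(\tau)$ is Lemma~\ref{lem:one}(a). If $w_i(\tau)\le\ell R$, then $x_i(\tau)\le2\ell$, and Lemma~\ref{lem:one}(b) applies on $[\tau,t]$ with $\Gamma\ge(\ell^2-O(\ell))R>4R$. This contradicts $R_i\le R$. Hence $e^{x_i(\tau)}>h_i\ell R\ge\ell$. Finally, $\lambda_\tau\ge15\eta^p$. If $w_i<\eta^p$, Lemma~\ref{lem:one}(b) on $[0,\tau]$ would give $x_i(\tau)\le0$.

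\emph{Step 3: the active neurons started close together.} Suppose $I\ne\emptyset$. Let $i\in I$ have the smallest initial value $\omega=w_i$, and put $r_s=b_s/w_i(s)$. For $s\le\tau$ we have $x_i(s)>0$, so
\begin{equation}\label{eq:step}
x_i(s)-x_i(s+1)=r_s(1+e^{-x_i(s)})^{-2}\ge r_s/4.
\end{equation}
It follows that $\sum_{s<\tau}r_s\le4x_i(0)\le8\log\omega$.

By \eqref{eq:where}, $r_\tau\le2/(c\ell)$. For $t_1\le s<\tau$, \eqref{eq:stable} and \eqref{eq:step} give $r_{s+1}\ge(1-\ell^{-3})e^{r_s/4}r_s$. A value above $2/(c\ell)$ would thus keep increasing until time $\tau$, so none occurs. For $s\le s'=\min(t_1,\tau)$, Step 1 gives $r_s\le r_{s'}/c$. Therefore $r_s\le2/(c^2\ell)$ for all $s\le\tau$.

Consider the convex function $F_s(w)=we^{-b_s/w}$, which is the same for all neurons. Every $j$ satisfies $w_j(s+1)\ge F_s(w_j(s))$, since $\phi'(x)\le e^{-x}$. For the neuron $i$, \eqref{eq:step} gives
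\[
w_i(s+1)-F_s(w_i(s))\le2w_i(s)r_se^{-x_i(s)}=2r_s/h_i\le2Rr_s.
\]
Let $j\in I$ and $\Delta_s=w_j(s)-w_i(s)$, so that $\Delta_0\ge0$. By convexity,
\[
\Delta_{s+1}\ge F_s'(w_i(s))\Delta_s-2Rr_s,\qquad F_s'(w_i(s))=(1+r_s)e^{-r_s}\in[e^{-r_s^2/2},1].
\]
Iterating and using \eqref{eq:where}, we obtain
\[
3\ell^2R\ge\Delta_\tau\ge\omega^{-8/(c^2\ell)}\Delta_0-16R\log\omega.
\]
As $\omega\ge\eta$, this gives $\Delta_0\le R\omega^\theta$ for large $\eta$. By (H3), $\#I\le Rk\eta^{-1-\theta}$.

\emph{Step 4: stability.} We have $b_t-b_{t+1}=\eta\Av[h_i(\phi(x_i(t))-\phi(x_i(t+1)))]$. A neuron with $R_i\le R_0$ gives a term of at most $\min(h_i,h_i^2b_t)\le\ell^2b_t/R_0$. A neuron with $R_i>R_0$ moves by at most $b_t/R_i\le1$, and gives a term of at most $3b_t/R_i^2$. We apply Step 3 to the set $\{R_i\le R_0\}$ and to the shells $\{2^qR_0<R_i\le2^{q+1}R_0\}$ with $2^qR_0\le\eta$. The remaining neurons have $R_i>\eta$. Hence
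\[
\frac{b_t-b_{t+1}}{b_t}\le(\ell^2+12)\eta^{-\theta}+\frac3\eta\le\ell^{-3},
\]
which proves \eqref{eq:stable}.

\emph{Step 5: conclusion.} The sequence $(b_t)$ is positive and nonincreasing. Hypotheses (H1) and (H2) force $\Lambda\ge\eta^{p+\theta}$. If $\lambda_t\ge9\Lambda$, Lemma~\ref{lem:one}(b) applies with $\Gamma\ge\Lambda/2$ to all neurons with $w_i\le\Lambda$. They satisfy $h_i\psi(x_i(t))\le-h_i/2+8/\Lambda$, and (H2) gives $b_t<0$, a contradiction. Thus $(t+1)b_t\le\lambda_{t+1}<9\Lambda$. \qed
\end{proof}

The first updates depend on all the neurons. We therefore check (H3) uniformly over their possible values.

\begin{lemma}[Spacing]\label{lem:spacing}
Under the assumptions of Theorem~\ref{thm}(iii), write $G_i$ for the scalar $\G_i$. Whp, $0<|G_i|\le\ell$ and $|z_i(0)|\le\ell$ for all $i$, and the following holds.

Take any $J\le K+1$, and let $(t_*,p)$ be $(J+1,1+\eps/2)$ or $(J+2,100)$. Take any nonzero $b_0,\dots,b_{t_*-1}\in[-\eta,\eta]$ with $|b_t|\le2/\ell$ for $t<J$. Define $z_i(t+1)=z_i(t)-G_ib_t\phi'(z_i(t))$. Then (H3) holds with $\theta=\eps/10$ for
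\[
w_i=\exp\big(-\sg(G_ib_{t_*-1})\,z_i(t_*)\big)/|G_i|.
\]
\end{lemma}
\begin{proof}
The density of $G_i$ is at most $\sqrt2$ times the bound on the density of the entries of $\V$ \cite[Theorem~1.2]{rv}. With the sub-Gaussian tails and $k\le\eta^K$, this gives the first statement.

Consider the sets of pairs $(G,z(0))\in[-\ell,\ell]^2$ for which $\omega\le w\le\omega'$. They are defined by finitely many formulas in the real exponential field, with parameters $b_t,\omega,\omega',\ell$. This structure is o-minimal \cite{wilkie}, and definable families in an o-minimal structure have finite VC dimension \cite{lask}. By the relative VC inequality \cite[Theorem~5.1]{bbl}, with probability at least $1-1/k$, every such set of probability $P$ contains at most $2kP+C\log k$ of the $k$ samples, where $C=C(K)$. As $k\ge\eta^{1+\eps}$, it suffices to show that $P\le R\eta^{-1-2\theta}$ for fixed parameters with $\omega'=\omega+R\omega^\theta$. The event confines $\log w$ to an interval of length at most $R\eta^{-p(1-\theta)}$.

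For $t<J$ and $|G|\le\ell$, the map $z\mapsto z-Gb_t\phi'(z)$ has derivative at least $1/2$ and moves points by at most $1/2$. On our box, the pair $(G,z(J))$ thus has a bounded density, and $|z(J)|\le2\ell$.

\emph{Case $t_*=J+1$.} Fix $\sg(G)$ and $z=-\sg(Gb_J)z(J)$. Put $h=|G|$ and $v=h|b_J|\phi'(z)$. Then
\[
\log w=z+v-\log h=\log(|b_J|e^z\phi'(z))+v-\log v\le\ell+v-\log v.
\]
So $w\ge\eta^p$ forces $|v-1|\ge1/2$. On each of the two corresponding ranges of $h$, $\log w$ is monotone in $h$, with slope of modulus $|v-1|/h\ge1/(2\ell)$. Integrating in $h$ and then in $z$ gives $P\le C\ell^2R\eta^{-p(1-\theta)}$. This suffices, since $p(1-\theta)>1+2\theta$.

\emph{Case $t_*=J+2$.} Let $f(z)=z-B\phi'(z)$ with $|B|\le\ell\eta$. In terms of $q=\phi(z)$, we have $f'=1-Bq(1-q)(1-2q)$, so $f$ has at most four monotone pieces. Suppose $|f'(z)|\le\vartheta\le1/2$. Then $|B|\phi'(z)\ge1/2$, so $|B|\ge2$ and $dz/dq\le2|B|$. Moreover $q$ is within $\vartheta^{1/3}$ of one of the three complex roots of this cubic. For every Borel set $E$ of measure $0<|E|\le1/4$, the choice $\vartheta=|E|^{3/4}$ then gives
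\[
|f^{-1}(E)|\le12|B|\vartheta^{1/3}+4|E|/\vartheta\le\eta^2|E|^{1/4}.
\]
Given $G$, our event confines $z(J+2)$ to an interval of length at most $\eta^{-88}$. It thus confines $z(J+1)$ to a set of measure at most $\eta^{-20}$, and $z(J)$ to a set of measure at most $\eta^{-3}$. Hence $P\le C\ell\eta^{-3}$. \qed
\end{proof}

\section{The Numerical Experiments Revisited}
We report no new experiment. We only evaluate our asymptotic formulas at the sizes used in \cite{bqf}, so the comparison is indicative.

The first experiment of \cite{bqf} has $m=10$ and a budget of $N=25000$ steps. The linearized iteration is stable when $\eta C_{\phi'}^2<2$. Since $C_{\phi'}^2\approx0.045$, this fails beyond $n\approx450$, whereas the experiment reaches $n=3000$. In the first window, $J=0$ and $a\approx n\sqrt{(1+C_\phi^2)/(mk)}$. Leaving the plateau within the budget requires roughly $\mu a\le\log(\eta N)$, that is,
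\[
k\ge\frac{\mu^2(1+C_\phi^2)\,n^2}{m\log^2(Nn/m)}.
\]
This law is quadratic up to a logarithm, like the observed one. At $n=3000$ it asks for about $260$ neurons. Success is reported there with $k=900$, for which $\beta\approx1.5$, inside the first window. The observed transition may thus be an effect of the step size, and it is not evidence that the flow needs a quadratic width. The second experiment of \cite{bqf}, with $n=60$, has a small effective step, and our results do not address it.

\section{Conclusion and Future Work}
For the fixed-step algorithm used in \cite{bqf}, a nearly quadratic width is necessary for training in polynomial time, and no polynomial lower bound on the width is sufficient. The widths that can succeed lie in isolated windows. For one measurement, we determined the exponent of the training time between the windows and showed that each window contains trainable widths. Convergence to zero loss for $m\ge2$ remains open. The residual can then rotate, so a neuron may cross the active region several times, and Lemma~\ref{lem:descent} no longer applies. The critical case $\beta=1$ and the training of both layers are also open.

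\end{document}
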